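\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,theorem}
\newcommand\qed{\ifhmode\unskip\nobreak\fi\quad\ifmmode\square\else\hbox{$\square$}\fi}
\newcommand\one{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\normalfont}\newtheorem{remark}[theorem]{Remark}}

\begin{document}

\begin{center} \bf \Large
A short proof of the sup-sums principle\\ for \emph{F}-divergence

\bigskip\normalsize\rm Claude. Autonomous unpublished manuscript
\end{center}

\renewcommand\abstractname{}
\begin{abstract} \noindent
Let $F\colon\mathbb R\to(-\infty,+\infty]$ be convex, $\mu$ a finite nonnegative measure and $\nu$ a finite real-valued measure. The sup-sums principle of Bakhtin and Lebedev says that the supremum of the discrete $F$-divergences over measurable partitions of unity equals the integral $F$-divergence plus two singular terms. We prove it in this generality in about a page, with no error estimates, no convergence theorems and no use of continuity of $F$. The main step is that every lower Lebesgue sum is dominated by a discrete divergence once each of its cells is cut in two.
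\end{abstract}

\medskip

\noindent\textbf{Keywords:} {\itshape $F$-divergence, sup-sums principle, partition of unity, Gelfand--Yaglom--Perez theorem, Kullback--Leibler divergence, $t$-entropy}

\section*{Introduction}

The $F$-divergence goes back to Csisz\'ar and to Ali and Silvey \cite{Csis,AlSil}. For a convex function $F$ and probability measures $P\ll Q$ it is the integral
\begin{equation*}
 D_F(P\Vert Q)=\int F\bigg(\frac{dP}{dQ}\bigg)\,dQ .
\end{equation*}
This integral is the supremum of the divergences of the finite discretizations of $P$ and $Q$. For the Kullback--Leibler divergence this is the Gelfand--Yaglom--Perez theorem \cite[Theorem~2.4.2]{Pinsker}. For probability measures and a convex $F$ that is finite on $(0,+\infty)$, with $F(0)=F(+0)$, proofs are given in \cite[Theorem~16]{LV}, \cite{Gil}, \cite[Theorem~7.6]{PW} and \cite[Proposition~7]{SW}. Bakhtin and Lebedev \cite[Theorem~10]{BL} obtained a more general statement, their \emph{sup-sums principle}. In it one of the two finite measures may be signed and have a singular part, partitions of unity replace partitions, and $F$ may be infinite or fail to be lower semicontinuous.

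The purpose of this article is a simpler proof of that principle (Theorem~\ref{t-main}). The closest earlier arguments are those of \cite{BL,Gil,PW}. They construct a fine partition, on whose cells the integrand varies by at most $\varepsilon$, and then account for the error, the tails and the exceptional values. We start instead from an \emph{arbitrary} lower Lebesgue sum of the integral. Since the set $\{F\ge c\}$ consists of at most two intervals, cutting each cell in two yields a discrete divergence at least as large as that sum. The definition of the integral then finishes the argument, whether the integral is finite or not. The opposite inequality is checked one summand at a time with the singular terms included, so the preparatory theory of \cite{BL} is not needed either.

Several ingredients are borrowed. The reduction to $F\ge0$ is used in \cite{Gil,PW}, and the fact that averaging does not lead out of an interval is used in \cite{BL,Gil,PW}. Simple minorants of the integrand appear in \cite{DBM} for the increasing functions $t^\alpha$, $\alpha>1$. Our upper bound adapts the usual proof of Jensen's inequality by a supporting line.

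Sections~\ref{s-def} and~\ref{s-main} contain the whole proof. Sections~\ref{s-cont} and~\ref{s-KL} recover from it the results of \cite{BL} on continuous partitions of unity (for lower semicontinuous $F$ and suitably regular measures), on the Kullback--Leibler divergence and on $t$-entropy. There we follow the lines of \cite{BL}.

\section{Sup-sums \emph{F}-divergence: definitions}\label{s-def}

We use the notation of \cite{BL}. Let $F\colon\mathbb R\to(-\infty,+\infty]$ be convex. An \emph{interval} means any convex subset of $\mathbb R$, possibly empty or unbounded. Two standard properties of $F$ will be needed.

\smallskip

a) For every $c\le+\infty$ the set $\{F<c\}$ is an interval. In particular, $F$ is Borel.

\smallskip

b) If $F$ is finite near a point $m$, then it has a supporting line at $m$, that is, an affine function $\ell\le F$ with $\ell(m)=F(m)$.

\smallskip

It follows that $F$ always has an affine minorant: if b) applies nowhere, then $F$ is finite at one point at most, and a constant will do.

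Since the slopes of chords are monotone, the limits $F'(\pm\infty):=\lim_{t\to\pm\infty}F(t)/t$ exist, and $F'(+\infty)>-\infty$, \,$F'(-\infty)<+\infty$. The symbol $0F(x/0)$ stands for $xF'(+\infty)$ when $x>0$, for $xF'(-\infty)$ when $x<0$, and for $0$ when $x=0$. In all other products $0\cdot(\pm\infty)=0$.

Fix a measurable space $(X,\mathfrak A)$ with a finite nonnegative measure $\mu$ and a finite real-valued measure $\nu$. Write $\mu[g]$ for $\int_X g\,d\mu$, and likewise for other measures. The \emph{sup-sums $F$-divergence} is
\begin{equation}\label{e-rho}
 \rho_F(\mu,\nu):=\sup_G\sum_{g\in G}\mu[g]\,F\bigg(\frac{\nu[g]}{\mu[g]}\bigg).
\end{equation}
Here $G$ runs over the \emph{measurable partitions of unity}, that is, the finite families of measurable functions $g\ge0$ with sum $1$.

The Lebesgue and Hahn decompositions give
\begin{equation*}
 \nu=\nu_a+\nu_s^++\nu_s^-,\qquad X=X_a\sqcup X^+\sqcup X^-,
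\end{equation*}
where $\mu$ and $\nu_a\ll\mu$ are concentrated on $X_a$, the measure $\nu_s^+\ge0$ on $X^+$, and the measure $\nu_s^-\le0$ on $X^-$. We denote by $f$ a real-valued version of $d\nu_a/d\mu$.

\section{The sup-sums principle and its proof}\label{s-main}

\begin{theorem}\label{t-main}\textup{(sup-sums principle; \cite[Theorem~10]{BL})}
For every convex function $F\colon\mathbb R\to(-\infty,+\infty]$, finite nonnegative measure $\mu$ and finite real-valued measure $\nu$ on $(X,\mathfrak A)$,
\begin{equation}\label{e-main}
 \rho_F(\mu,\nu)=\int_X F\bigg(\frac{d\nu_a}{d\mu}\bigg)\,d\mu
 +\nu_s^+(X)F'(+\infty)+\nu_s^-(X)F'(-\infty).
\end{equation}
In particular, $\rho_F(\mu,\nu_a)=\int_X F(d\nu_a/d\mu)\,d\mu$.
\end{theorem}

The next corollary contains Lemma~3 and Theorems~5 and~6 of \cite{BL}, which serve there as steps towards Theorem~\ref{t-main}.

\begin{corollary}\label{c-main}
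Under the same assumptions:

\textup{i)} the supremum in \eqref{e-rho} is unchanged if $G$ runs only over the families of indicators of finite measurable partitions of $X$, or over all countable measurable partitions of unity;

\textup{ii)} $\rho_F(h\mu,h\nu)$ is additive in the bounded measurable function $h\ge0$;

\textup{iii)} $\rho_F(\mu,\nu)=\rho_F(\mu,\nu_a)+\rho_F(0,\nu_s^+)+\rho_F(0,\nu_s^-)$, and $\rho_F(0,\nu_s^\pm)=\nu_s^\pm(X)F'(\pm\infty)$.
\end{corollary}

\textit{Proof of Theorem \ref{t-main}.} For a bounded measurable $g\ge0$ put
\begin{equation*}
 S[g]:=\mu[g]\,F\bigg(\frac{\nu[g]}{\mu[g]}\bigg),\qquad
 I[g]:=\mu[gF(f)]+\nu_s^+[g]F'(+\infty)+\nu_s^-[g]F'(-\infty).
\end{equation*}
All terms lie in $(-\infty,+\infty]$, and the claim is that $\sup_G\sum_{g\in G}S[g]=I[1]$.

Subtracting an affine function $at+b$ from $F$ subtracts $a$ from $F'(\pm\infty)$, and hence the same finite number $a\nu[g]+b\mu[g]$ from $S[g]$ and from $I[g]$. So we may assume that $F\ge0$. Then $F'(-\infty)\le0\le F'(+\infty)$, so that $S[g]$ and the three terms of $I[g]$ are nonnegative.

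\medskip

\emph{Lower bound.} By the definition of the Lebesgue integral, $\mu[F(f)]$ is the supremum of the sums $\sum_i c_i\mu(E_i)$, where $\{E_i\}$ is a finite measurable partition of $X_a$ and the constants $c_i\in[0,+\infty)$ satisfy $F(f)\ge c_i$ on $E_i$. Fix such a sum.

By a), the set $\{F\ge c_i\}$ is the union of two disjoint intervals. Their preimages under $f$ cut $E_i$ into two pieces. Each piece $C$ satisfies
\begin{equation*}
 S[\one_C]\ge c_i\,\mu(C).
\end{equation*}
This is trivial if $\mu(C)=0$. Otherwise $\nu(C)/\mu(C)$ is the mean of $f$ over $C$. It lies between two values of $f$ on $C$, hence in the same interval as they do, and $F\ge c_i$ there.

The indicators of all the pieces and of $X^+$, $X^-$ form a partition of unity. Therefore
\begin{equation*}
 \rho_F(\mu,\nu)\ge\sum_i c_i\mu(E_i)+\nu_s^+(X)F'(+\infty)+\nu_s^-(X)F'(-\infty),
\end{equation*}
and the supremum of the right-hand side is $I[1]$.

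\medskip

\emph{Upper bound.} Since $I$ is additive, it suffices to show that $S[g]\le I[g]$ whenever $I[g]<+\infty$. If $\mu[g]=0$, then $\nu_s^-[g]\le\nu[g]\le\nu_s^+[g]$, so $S[g]$ does not exceed one of the two singular terms of $I[g]$. Let $\mu[g]>0$ and put $m=\nu[g]/\mu[g]$.

If $F$ is finite near $m$, subtract from it a supporting line at $m$. After this $F\ge0=F(m)$, and so $S[g]=0\le I[g]$.

Otherwise, by a), $F=+\infty$ on one side of $m$, say on $(m,+\infty)$; the other case is symmetric. Finiteness of $I[g]$ then forces $\nu_s^+[g]=0$, and $f\le m$ \,$\mu$-a.e.\ on $\{g>0\}$. Thus both terms on the left of
\begin{equation*}
 \mu[g(f-m)]+\nu_s^-[g]=\nu[g]-m\mu[g]=0
\end{equation*}
are nonpositive, and so both vanish. Hence $f=m$ \,$\mu$-a.e.\ on $\{g>0\}$, and $S[g]=\mu[gF(f)]\le I[g]$. \qed

\medskip

\textit{Proof of Corollary \ref{c-main}.} i) The lower bound used only indicators. Let $\{g_i\}$ be a countable partition of unity. If $F\ge0$, the series $\sum_i S[g_i]$ has nonnegative terms and partial sums at most $I[g_1+\dots+g_n]\le I[1]$. Adding $at+b$ to $F$ adds to it an absolutely convergent series with sum $a\nu(X)+b\mu(X)$, and adds the same number to $I[1]$.

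ii) Formula \eqref{e-main} for the pair $(h\mu,h\nu)$ reads $\rho_F(h\mu,h\nu)=I[h]$.

iii) Apply \eqref{e-main} to each of the four pairs of measures. \qed

\begin{remark}
The proof of Theorem~\ref{t-main} in \cite{BL} rests on three lemmas, three auxiliary theorems and Jensen's inequality. It divides $X$ into seven sets according to the shape of $F$ and builds countable $\varepsilon$-partitions on two of them. The short proof for probability measures in \cite{Gil} uses Jensen's inequality, two truncations controlled by dominated convergence, uniform continuity between the truncation points, and a second construction for infinite divergence. Above, all these constructions are replaced by one cut of each cell. This suffices because the mean has to inherit only the one-sided bound $F\ge c_i$, and for that the cell need not be small in any sense.
\end{remark}

\begin{remark}
Formulas like \eqref{e-main} are also known in the calculus of variations, starting with \cite{GS}. A standard tool there, valid in every dimension, is to write $F$ as a supremum of countably many affine functions \cite[Section~2.6]{AFP}. This requires lower semicontinuity, without which Theorem~\ref{t-main} is special to the line. Indeed, let $F$ on $\mathbb R^2$ equal $0$ inside the unit circle, $1$ on it and $+\infty$ outside; this function is convex. Let $\mu$ be the uniform distribution on the circle and $d\nu=x\,d\mu(x)$. If $\mu[g]>0$, the barycentre $\nu[g]/\mu[g]$ lies strictly inside the circle. So all the sums in \eqref{e-rho} vanish, while $\int F(x)\,d\mu(x)=1$.
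\end{remark}

\section{Continuous partitions of unity}\label{s-cont}

For a topological space $X$, denote by $\rho_{F,c}(\mu,\nu)$ the supremum in \eqref{e-rho} restricted to partitions of unity that consist of continuous functions.

\begin{theorem}\label{t-cont}\textup{(cf.\ \cite[Theorem~7 and Remark~8]{BL})}
Let $\mu\ge0$ and $\nu$ be finite Borel measures on a metric space, or finite regular Borel measures on a compact Hausdorff space. If $F$ is convex and lower semicontinuous, then $\rho_{F,c}(\mu,\nu)=\rho_F(\mu,\nu)$.
\end{theorem}

\textit{Proof.} Again we may assume that $F\ge0$. The function $sF(x/s)$ is lower semicontinuous on $[0,+\infty)\times\mathbb R$. At points with $s>0$ this is inherited from $F$, at $(0,0)$ it follows from nonnegativity, and at $(0,x)$ with $x\ne0$ it follows from the definition of $F'(\pm\infty)$.

Let $C_1,\dots,C_k$ be a Borel partition of $X$. Under either hypothesis the bounded continuous functions are dense in $L^1(\mu+|\nu|)$. So for $i<k$ there are continuous $u_{in}\colon X\to[0,1]$ tending to $\one_{C_i}$ almost everywhere with respect to $\mu+|\nu|$ as $n\to\infty$. Put $u_{kn}=1$. The functions
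\begin{equation*}
 h_{in}=u_{in}\prod_{j<i}(1-u_{jn}),\qquad i=1,\dots,k,
\end{equation*}
form a continuous partition of unity and tend to $\one_{C_i}$ almost everywhere. By dominated convergence and lower semicontinuity,
\begin{equation*}
 \rho_{F,c}(\mu,\nu)\ge\liminf_{n\to\infty}\sum_i S[h_{in}]\ge\sum_i S[\one_{C_i}].
\end{equation*}
Corollary~\ref{c-main}\,i) now gives $\rho_{F,c}\ge\rho_F$. The reverse inequality is trivial. \qed

\section{Kullback--Leibler divergence and \emph{t}-entropy}\label{s-KL}

For finite nonnegative measures $\mu$ and $\nu$ set, following \cite{BL},
\begin{equation*}
 D_{\mathit{KL}}(\mu\Vert\nu):=-\int_X\ln\frac{d\nu_a}{d\mu}\,d\mu .
\end{equation*}
If $\mu\ll\nu$, then $d\mu/d\nu=1/f$ \,$\mu$-a.e., so this is the usual integral $\int_X\ln(d\mu/d\nu)\,d\mu$.

\begin{corollary}\label{c-KL}\textup{(cf.\ \cite[Theorem~12]{BL}, \cite{Sokol})}
For finite nonnegative measures $\mu$ and $\nu$,
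\begin{equation*}
 D_{\mathit{KL}}(\mu\Vert\nu)=\sup_G\sum_{g\in G,\ \mu[g]>0}\mu[g]\ln\frac{\mu[g]}{\nu[g]},
\end{equation*}
where $G$ runs over the measurable partitions of unity. For measures as in Theorem~\ref{t-cont} the continuous ones suffice.
\end{corollary}

\textit{Proof.} Let $F(t)=-\ln t$ for $t>0$ and $F(t)=+\infty$ for $t\le0$. This function is convex and lower semicontinuous. Since $F'(+\infty)=0$ and $\nu\ge0$, the singular terms in \eqref{e-main} and the summands with $\mu[g]=0$ in \eqref{e-rho} vanish. Apply Theorems~\ref{t-main} and~\ref{t-cont}. \qed

\medskip

Now let $\alpha$ be a continuous self-map of a compact Hausdorff space $X$. Let $A$ be a transfer operator, that is, a positive linear operator on $C(X)$ with $A((g\circ\alpha)h)=gAh$ for all $g,h\in C(X)$. In the form given in \cite{BL2017}, the $t$-entropy of a regular $\alpha$-invariant probability measure $\mu$ is
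\begin{equation*}
 \tau(\mu)=\inf_{n\in\mathbb N}\frac{\tau_n(\mu)}{n},\qquad
 \tau_n(\mu)=\inf_G\sum_{g\in G,\ \mu[g]>0}\mu[g]\ln\frac{\mu[A^ng]}{\mu[g]},
\end{equation*}
with $G$ running over the continuous partitions of unity.

\begin{corollary}\textup{(\cite[Theorem~18]{BL})}
For such $A$ and $\mu$,
\begin{equation*}
 \tau_n(\mu)=-D_{\mathit{KL}}(\mu\Vert A^{*n}\mu),\qquad
 \tau(\mu)=-\sup_{n\in\mathbb N}\frac{D_{\mathit{KL}}(\mu\Vert A^{*n}\mu)}{n},
\end{equation*}
where $A^{*n}\mu$ is the regular measure representing the positive functional $g\mapsto\mu[A^ng]$.
\end{corollary}

\textit{Proof.} Take $\nu=A^{*n}\mu$ in Corollary~\ref{c-KL}. \qed

\end{document}
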